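# Locating the onset of memory in mean-field glassy dynamics: the weakly mixed spherical p-spin model at large p

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical work on spherical mixed $p$-spin models indicates that gradient descent remembers an equilibrium initial condition below an onset temperature higher than the mode-coupling temperature $T_{\rm MCT}$. Whether this onset is a crossover or a transition has remained unclear. We prove that it is a sharp transition for the mean-field equations of a pure $p$-spin model weakly mixed with fixed lower-order interactions, in the limit $p\to\infty$. The covariance is $q^p/(p(p-1))+\varepsilon g(q)$, with $\exp(-p^{1/500})\le\varepsilon\le p^{-K}$ for an absolute constant $K$.

The transition occurs at $T_{\rm onset}\sim\sqrt e\,T_{\rm MCT}$, the effective temperature of the threshold states. Above it, the overlap with the initial condition falls to any fixed positive level within time $\varepsilon^{-2}$. Between $T_{\rm MCT}$ and $T_{\rm onset}$, the overlap stays close to one up to time $\exp(\varepsilon^{-1/100})$, and the energy goes below threshold by an amount that we compute. We do not prove that memory survives at infinite time.

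## I. Introduction

A quench to zero temperature maps an equilibrium configuration to a local minimum of the energy. How much this minimum knows about the starting point is a basic question for glasses, and also for optimization, where it decides whether a good initialization is useful. In simulated liquids the energy of the minimum begins to depend on the initial temperature $T$ at an onset temperature well above $T_{\rm MCT}$ [1].

The pure spherical $p$-spin model has no such effect. Its accepted picture [2,3] for $T>T_{\rm MCT}$ has three parts: (1) the energy tends to a threshold $E_{th}$ independent of $T$; (2) the system ages with a single effective temperature $1/y_0$; (3) the initial condition is forgotten.

Folena, Franz and Ricci-Tersenghi [4] integrated the dynamical equations of a mixed model and found that (1) and (3) fail below a temperature $T_{\rm onset}>T_{\rm MCT}$. Their data could not distinguish a crossover from a transition. An empirical ansatz, which does not solve the equations, suggested a transition at $q_{\rm SF}^k/y_0$. Here $q_{\rm SF}^2=1-f'(1)/f''(1)$, and $k$ is the lowest degree in the covariance $f$.

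Later work confirmed the memory effect numerically [5,7] but disagrees on its extent. Reference [6] proposes that there is no sharp onset, while the asymptotic solutions of [8] forget a random initial condition. On the rigorous side, the dynamical equations are established in [9,10], and the threshold energy of low-temperature Langevin dynamics in pure models in [11]. We know of no exact determination of the onset.

We determine it for weak mixtures at large $p$, with no aging ansatz. The mechanism is a heat exchange. The aging $p$-spin interaction acts on the weak interactions as a bath at temperature $1/y_0$. If they were prepared hotter than this bath, moving away from the initial condition releases energy and sustains the motion. If they were prepared colder, moving away costs energy that gradient descent cannot supply. Since $q_{\rm SF}\to1$, the result also confirms the empirical formula of [4] in this limit.

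Several tools are adapted from earlier work. Tree expansions of iterative algorithms are well established [14]. Lemma 2 is a quantitative form, for the pure model in tree coordinates, of the algorithmic threshold of [12,13]. Lemma 3 uses the bisection argument of hyperbolic geometry [17]. The expansion of the response is from [15]. Lemma 5(b) is in the spirit of the noise-stability argument of [16]. The relaxation exponent $2/3$ behind Lemma 6 was observed in [4] and explained heuristically in [18].

Section II defines the model and states the theorem. Section III rewrites the dynamics as a gradient flow and describes its landscape. Section IV controls the relaxation and the response. Section V proves the theorem, and Sec. VI discusses it. The appendices prove the technical lemmas.

## II. Model definition and main result

The Hamiltonian is a centered Gaussian function on the sphere $|\sigma|^2=N$, with covariance $Nf(\sigma\cdot\sigma'/N)$. Gradient descent starts from equilibrium at inverse temperature $\beta<1/T_{\rm MCT}$. The limit $N\to\infty$ is described by [3,4,10]

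$$
\begin{aligned}
\partial_tC(t,s)&=-\mu(t)C(t,s)+\int_0^t\Sigma(t,u)C(u,s)\,du+\int_0^sf'(C(t,u))R(s,u)\,du+\beta f'(q(t))q(s),\\
\partial_tR(t,s)&=-\mu(t)R(t,s)+\int_s^t\Sigma(t,u)R(u,s)\,du,\\
\mu(t)&=\int_0^t[f'(C)+Cf''(C)]R\,du+\beta qf'(q),\qquad E(t)=-\int_0^tf'(C)R\,du-\beta f(q).
\end{aligned}\tag{1}
$$

Here $\Sigma=f''(C)R$, $q(t)=C(t,0)$ and $C(t,t)=R(t,t)=1$. Omitted arguments are $(t,u)$. All our statements concern the unique solution of (1). The reference quantities are

$$
T_{\rm MCT}^2=\sup_{0<q<1}\frac{(1-q)f'(q)}q,\qquad y_0=\frac{\sqrt{f''(1)}}{f'(1)}-\frac1{\sqrt{f''(1)}},\qquad E_{th}=-\frac{f'(1)}{\sqrt{f''(1)}}-y_0f(1).
$$

Fix a nonzero polynomial $g$ with nonnegative coefficients and $g(0)=g'(0)=0$. We take

$$
f(q)=\frac{q^p}{p(p-1)}+\varepsilon g(q),\qquad \exp(-p^{1/500})\le\varepsilon\le p^{-K},\qquad \beta=bp .\tag{2}
$$

For example, $g=q^3$ gives the $(3+p)$-spin model. Direct expansion yields

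$$
1/T_{\rm MCT}\sim\sqrt e\,p,\qquad y_0\sim p,\qquad E_{th}=-2/p-\varepsilon p\,g(1)+O(\varepsilon).\tag{3}
$$

The ergodic phase is therefore $b<\sqrt e$.

**Theorem.** *There is an absolute constant $K$ such that, for fixed $g$ and $b$ and any sequence $\varepsilon=\varepsilon_p$ as in (2), the following holds as $p\to\infty$.*

*(I) Let $0\le b<1$ and fix $\theta\in(0,1)$. For large $p$, $C(t,0)$ reaches $\theta$ at some time $t\le\varepsilon^{-2}$. Until it first does so, $E(t)\ge E_{th}-o(\varepsilon p)$.*

*(II) Let $1<b<\sqrt e$. For large $p$,*

$$C(t,0)\ge1-p^{-9/10}\qquad\text{for all }t\le\exp(\varepsilon^{-1/100}).$$

*Moreover, uniformly for $\varepsilon^{-2}\le t\le\exp(\varepsilon^{-1/100})$,*

$$E(t)=E_{th}-(b-1+o(1))\,\varepsilon p\,g(1).$$

In this sense the onset is sharp, and $T_{\rm onset}\sim1/y_0\sim\sqrt e\,T_{\rm MCT}$ for every $g$.

*Conventions.* In case (II) we set $\theta=1/2$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $g,b,\theta$, unless stated otherwise. Terms $o(1)$ are uniform in time. The exponent $\kappa>0$ is absolute and may be decreased finitely many times. We choose $K$ last, so that $p^A\varepsilon^\kappa\le\varepsilon^{\kappa/2}$ for the finitely many absolute powers $A$ that occur.

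## III. The energy landscape seen by the dynamics

### A. A gradient flow on trees

Write $f=\sum_nf_nq^n$. Starting from a unit vector $\Omega$, define the increasing Hilbert spaces

$$\mathcal H_0=\mathbb R\Omega,\qquad \mathcal H_{k+1}=\mathbb R\Omega\oplus\bigoplus_{n:f_n>0}\mathrm{Sym}^{n-1}\mathcal H_k .$$

Let $\mathcal H$ be the completion of their union, $P_k$ the projection on $\mathcal H_k$, and $P_{-1}=0$. The map $\Phi(x)=\bigoplus_n\sqrt{nf_n}\,x^{\otimes(n-1)}$ sends $\mathcal H$ to $\Omega^\perp$, and

$$\langle\Phi(x),\Phi(y)\rangle=f'(\langle x,y\rangle),\qquad P_{k+1}\Phi(x)=\Phi(P_kx).$$

We split $\Phi=\Phi_p+\Phi_g$ as in (2). The space has an orthonormal basis indexed by rooted trees, in which $\Phi$ has nonnegative coefficients. A vector is *positive* if its coordinates in this basis are nonnegative.

Consider the flow on the unit sphere

$$\dot x=\nabla\mathcal E(x)-\mu x,\qquad x(0)=\Omega,\qquad \mathcal E(x)=\langle x,\Phi(x)\rangle+\beta f(\langle x,\Omega\rangle),$$

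where $\mu=\langle x,\nabla\mathcal E(x)\rangle$.

**Lemma 1.** *The solution of (1) satisfies $C(t,s)=\langle x(t),x(s)\rangle$ and $E(t)=-\mathcal E(x(t))$. The vector $x(t)$ is positive, $R\ge0$, and*

$$x(t)=q(t)\Omega+\int_0^tR(t,u)\Phi(x(u))\,du.\tag{4}$$

*Proof.* Define $C$ and $\mu$ from the flow, and $R$ from its equation in (1). After removing the factor $e^{-\int\mu}$, Picard iteration gives both positivity statements.

Let $\tilde x$ be the right side of (4). Then $D\Phi(x)^*\tilde x=\int\Sigma(t,u)x(u)\,du$. Hence $v=x-\tilde x$ solves

$$\dot v=-\mu v+(1-P_0)D\Phi(x)^*v+\int_0^t\Sigma(t,u)v(u)\,du,\qquad v(0)=0,$$

so $v=0$. Taking the scalar product of the flow equation with $x(s)$ now gives (1). ∎

We will also use the operator $\mathcal LW=\dot W+\mu W-\int_0^t\Sigma(t,u)W(u)\,du$. It satisfies

$$W(t)=R(t,0)W(0)+\int_0^tR(t,u)\,\mathcal LW(u)\,du,\qquad \mathcal Lq=\beta f'(q).\tag{5}$$

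### B. Configurations near the threshold

Call $x$ *admissible* if it is a positive unit vector with $q=\langle x,\Omega\rangle\ge\theta$. Its *height*, *deficiency* and chart coordinate are

$$h=-p\log q,\qquad \delta(x)=2-p\langle x,\Phi_p(x)\rangle,\qquad Y=\sqrt p\,(x/q-\Omega).$$

Put $r_k=|P_kx|^2$. The vector $\hat x_k=P_kx/\sqrt{r_k}$ is the *ancestor* of $x$ at *depth* $a_k=-\frac p2\log r_k$. We include $\hat x_\infty=x$. An ancestor has height $h-a_k$ and coordinate $P_kY$. On admissible vectors,

$$|Y-Y'|\asymp\sqrt p\,|x-x'|,\qquad |Y|^2\asymp h,\qquad |(1-P_k)Y|^2\asymp a_k.$$

Lengths and diameters of paths are measured in $Y$.

Define the *layers* $x_k=(P_k-P_{k-1})x$, and set

$$\chi_k=r_k^{-(p-2)/2},\qquad \phi_{k+1}=\Phi_p(P_kx)-\Phi_p(P_{k-1}x),\qquad w_{k+1}=x_{k+1}-\chi_k\phi_{k+1}.$$

**Lemma 2.** *Every unit vector with $q>0$ satisfies, for an absolute $c>0$,*

$$\delta(x)\ge e^{-h}+\frac p2\sum_{k\ge0}\frac{|w_{k+1}|^2}{\chi_k}+c\sum_{k\ge0}e^{-a_{k+1}}\min(1,a_k-a_{k+1})^2,\tag{6}$$

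$$\delta(x)\ge\Big(\frac{p-1}{p-2}\Big)^{(p-2)/2}e^{-h}.\tag{7}$$

Suppose $e^L\delta$ is small. Then layers at depth at most $L$ have thickness $a_k-a_{k+1}\lesssim\sqrt{e^L\delta}$. By Cauchy–Schwarz, a depth interval of fixed length in this range contains $\gtrsim e^{-L}/\delta$ layers.

Vectors of small deficiency are organized like a tree. To change branch, a path must either descend to the branching point or be very long.

**Lemma 3.** *Let $\delta$ be small. Consider a continuous path of admissible vectors with deficiency at most $\delta$, with $|Y|\le\delta^{-1/7}$, and of length at most $\exp(\delta^{-1/50})$. Suppose $|Y|^2\ge j$ along the path, and $|Y|^2\le j+1$ at its endpoints $Y,Y'$. Then*

$$\langle Y,Y'\rangle\ge j-\delta^{1/40}.$$

*If the endpoint $Y$ has $|Y|^2=j$, there is a $k$ with $|P_k(Y-Y')|\lesssim\delta^{1/5}$ and $|(1-P_k)Y|\lesssim\delta^{1/80}$.*

When few branches have been visited, the response concentrates near the ancestors and takes the Cugliandolo–Kurchan form. Define

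$$m_{\rm CK}(da)=\delta_0(da)+(1-2/p)e^{-a}\,da\qquad(a\ge0).$$

**Lemma 4.** *Let $x$ be admissible, with $\delta(x)\le\delta$ small. Suppose $x=q\Omega+\int\Phi(y)\rho(dy)$, where $\rho$ is a finite positive measure on admissible vectors. Let $\bar h$ bound all the heights involved, and put $m=\langle x,y\rangle^{p-1}\rho$ and $\mathfrak e=(1+\bar h)\delta^\kappa$.*

*One can assign to each $y$ an ancestor $\hat y$ of $x$, at depth $a(y)$, and numbers $s(y),\varrho(y)\ge0$ with $\int\varrho\,dm\lesssim\mathfrak e$, such that the following hold.*

*(i) If $\varphi$ is bounded by one and 1-Lipschitz, then $|\int\varphi(a(y))\,dm-\int\varphi\,dm_{\rm CK}|\lesssim\mathfrak e$.*

*(ii) We have*

$$|Y(y)-Y(\hat y)|\lesssim\sqrt s+\varrho,\qquad \sqrt{a(y)}\lesssim|Y(y)-Y(x)|+\varrho,$$

$$|h(y)-h(\hat y)|+p\,\big|\langle x,y\rangle^{-1}-\langle x,\hat y\rangle^{-1}\big|\lesssim s+\varrho .$$

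*(iii) For any admissible $y_1,\dots,y_n$,*

$$\int s\,dm\lesssim\int\min_i|Y(y)-Y(y_i)|^2\,dm+\sqrt{n\delta}+\mathfrak e .$$

Lemmas 2 and 3 are proved in Appendix A, and Lemma 4 in Appendix B.

## IV. Relaxation towards the marginal manifold

### A. Dissipation

Split $\mathcal E=\mathcal E_p+\mathcal E_g$. By homogeneity, $\mu=p\mathcal E_p+\mu_g$, where

$$\mathcal E_g=\varepsilon\Big[\int_0^tRg'(C)\,du+\beta g(q)\Big],\qquad \mu_g=\varepsilon\Big[\int_0^tR\,\big(g'(C)+Cg''(C)\big)\,du+\beta qg'(q)\Big].\tag{8}$$

Define

$$\gamma=\varepsilon p\,g'(1),\qquad X(t)=\int_0^tR(t,u)\,du,\qquad \nu=2-\mu,\qquad D=2-p\mathcal E+\varepsilon p\beta g(1).$$

Up to $O(\varepsilon)$, $\nu$ is the distance of $\mu$ from its marginal value $2\sqrt{f''(1)}$. The shifted energy $D$ obeys $\dot D=-p|\dot x|^2$.

Set $\delta'=2-p\mathcal E_p=\delta(x)-\beta e^{-h}/(p-1)$. Since $b<\sqrt e$, (7) gives $\delta'\asymp\delta(x)$. Also,

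$$\nu=\delta'-\mu_g,\qquad D=\delta'-p\big(\mathcal E_g-\varepsilon\beta g(1)\big).\tag{9}$$

**Lemma 5.** *Let $\lambda>0$ be small.*

*(a) If $\nu\ge\lambda$ for a time $10\lambda^{-1}\log(1/\lambda)$, then $D$ drops by $\gtrsim\lambda^{3/2}$ during that time.*

*(b) If $\nu\le-\lambda$, $\lambda\ge2\varepsilon g''(1)$ and $\beta f'(q)\le q/2$, then $\sqrt p\,|\dot x|\gtrsim\lambda^{3/2}$.*

*(c) Put $\tau=\lambda^{-1/8}$. If $|\nu|\lesssim\lambda$ on $[t-\tau,t]$ and $D$ drops by $\lesssim\lambda$ there, then $\int_{t-\tau}^tRC^{p-1}\,du\ge1-O(\lambda^{1/16})$.*

The proof is in Appendix C.

From now on we work on an interval starting at $0$ on which

$$q\ge\theta,\qquad X\le p^{1/100}(1+h),\qquad t\le\exp(\varepsilon^{-1/100}).\tag{H}$$

The bound on $X$ will be improved, and hence propagated by continuity. Equations (8) and (9) give

$$|\nu-\delta'|+|D-\delta'|\lesssim\gamma p^{1/100}(1+h).\tag{10}$$

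Let $d(t)=\max(D(t),\varepsilon p^3)$, which is nonincreasing. Then $\delta(x)+|\nu|\lesssim d$ and $D\ge-\varepsilon p^3$. Call $t$ *late* if $d(t)\le\varepsilon^{2/3}$. Let $t_1$ be the first time at which $D=\gamma p^{1/20}$.

**Lemma 6.** *Assume (H), let $t\le t_1$, and put $\Lambda=\log(4/D(t))$. Then*

$$\nu\asymp\delta(x)\asymp D,\qquad t\lesssim D^{-3/2}\Lambda,\qquad h\lesssim\Lambda^2 .$$

*The path up to $t$ has length $\lesssim D^{-1/4}\Lambda$. Moreover, $|(1-P_k)Y(t)|>1/2$ implies $k\lesssim\Lambda/D$.*

The proof is in Appendix D. In particular, fixed powers of $1+\max_{u\le t}h(u)$ can always be absorbed into $d(t)^\kappa$.

### B. The integrated response

Apply Lemma 4 to (4), with $\delta$ a constant multiple of $d(t)$, and write $S(t)=\int s\,dm$. We regard $m$ as a measure on past times. On the bounded initial interval where $d$ is not small, put $S=0$. For $t\le t_1$, a net of the path with mesh $D^{1/4}$ gives $S\lesssim d^\kappa$.

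For later times fix $\lambda\asymp\gamma$. Cut $[t_1,t]$ into $O(\varepsilon^{-3/4}p^2)$ consecutive *pieces*, on each of which $D$ drops by at most $\lambda^{7/4}$. Then:

**(P)** On a subinterval of a piece where $|\nu|\ge\lambda$, the path has length $\lesssim\lambda^{1/4}$.

Indeed, if $\nu\ge\lambda$, Lemma 5(a) bounds the duration, and Cauchy–Schwarz bounds the length. If $\nu\le-\lambda$, Lemma 5(b) applies because $\beta f'(q)\lesssim d$. The length is then $\lesssim\lambda^{7/4}/\lambda^{3/2}$.

Use Lemma 4(iii) with the following points: $x(t)$, one point of each piece, and the net of the path up to $t_1$. This gives

$$S(t)\lesssim d^\kappa+\int_{t_1}^t\min\big\{\operatorname{diam}(\text{piece of }u)^2,\ |Y(u)-Y(t)|^2\big\}\,m(du).\tag{11}$$

To state the response formula, fix a polynomial $\psi$ and a positive vector $z$ with $|z|\le1$. For $c\in[q,1]$, let $n_x(c)$ interpolate the values $n_x(\sqrt{r_k})=\langle P_kx,z\rangle$ linearly in $c^2$. Set

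$$\varphi_x(c)=\psi\big(n_x(c)/c\big),\qquad V(x)=\varphi_x(1)+(p-2)\int_q^1\varphi_x(c)\,dc .\tag{12}$$

**Lemma 7.** *Assume (H).*

*(a) If $U$ is an $O(1)$-Lipschitz function with $0\le U(h)\lesssim1+h$, then*

$$\mathcal L[U(h)]=U(h)-(1-2/p)\int_0^he^{-a+a/p}\,U(h-a)\,da+O(S+d^\kappa).$$

*(b) Suppose that $S$ stays below a sufficiently small constant after $t_1$. Then $X\lesssim1+h$. If $t_A\le t$ is the first time at which $h=A$, then*

$$\int_{t_A}^tR(t,u)\,d(u)^\kappa\,du\lesssim e^{-c\sqrt A}+o(1).$$

*There is also a bounded sequence $X_0=X_0(p)$ such that, at late times,*

$$X(t)=1+(p-2)(1-q)+X_0\,q+o(1)+O\Big(\int_{t_1<u<t}R(t,u)S(u)\,du\Big).$$

*(c) Suppose $S\lesssim d^\kappa$ throughout. At late times, uniformly in $z$,*

$$\int_0^tR(t,u)\,\psi(\langle x(u),z\rangle)\,du=V(x(t))+X_0\,\psi(\langle\Omega,z\rangle)\,q(t)+o(1).$$

The proof is in Appendix E. The additive precision $o(1)$ matters, because both sides of the transition depend on the change in response over one unit of height.

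## V. The two sides of the onset

### A. Below the onset: the initial condition is remembered

Let $1<b<\sqrt e$, and fix a small $\ell>0$. In this subsection, coefficients of $d^\kappa$ and terms $o(1)$ may depend on $\ell$. The other constants do not.

By Lemmas 6 and 7(b), (H) holds up to $t_1\le\varepsilon^{-2}$. For $t\ge t_1$, define $\Xi$ and $h_*$ by

$$\Xi=X-h-[X(t_1)-h(t_1)],\qquad (b-1)h_*=D/\gamma+X(t_1)-h(t_1)-b .$$

The function $h_*$ is nonincreasing, and $h_*(t_1)\lesssim p^{1/20}$. We propagate (H) together with

$$h\le p^{1/10},\qquad |\Xi|\le\tfrac12(b-1)\max(\ell,|h-h_*|).\tag{13}$$

*Step 1: the flow is confined to a band.* Under these hypotheses, (8) gives

$$p\big(\mathcal E_g-\varepsilon\beta g(1)\big)=\gamma\,(X-bh+o(1)),\qquad \mu_g=\gamma\,(b+o(1)).$$

Therefore

$$\nu/\gamma=(b-1)(h_*-h)+\Xi+o(1).\tag{14}$$

Since $\nu\ge-\mu_g$, we get $h\le h_*+O(1)\lesssim p^{1/20}$. This improves the first bound in (13). Since $e^{-h}\lesssim d$, it also shows that $h_*\to\infty$ as $p\to\infty$.

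Take $\lambda=(b-1)\ell\gamma/3$. By (13) and (14), $|\nu|\ge\lambda$ whenever $|h-h_*|\ge\ell$. Within a piece, $h_*$ changes by $o(1)$. By (P), each piece either has diameter $\lesssim\lambda^{1/4}$ or stays in the band $|h-h_*|\le2\ell$. In the second case $|Y|^2=2h+o(1)$ varies by at most $9\ell$, so Lemma 3 bounds the squared diameter by $19\ell$.

*Step 2: the band has little effect on the response.* Fix $t$ and put $\tau=d^{-1/8}$. Let $\mathcal B$ be the set of times before $t-\tau$ that belong to band pieces. For $u\ge\max(t_1,t-\tau)$ we have $|Y(u)-Y(t)|^2\lesssim\tau d$. So (11) gives

$$S(t)\lesssim d^\kappa+\ell\,m(\mathcal B).$$

For a large constant $B$, set $h_0=h_*(t)-B\ell$ and $U(u)=(h(u)-h_0)_+$. Every $u\in\mathcal B$ has $h(u)\ge h_0+(B-2)\ell$. By Lemma 4(ii), either $s+\varrho\gtrsim B\ell$ or $a\le U(t)-\ell$.

The first case has mass $\lesssim(S+d^\kappa)/(B\ell)$.

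If the second case occurs, then $U(t)\ge\ell$ and $t-\tau\ge t_1$. Lemma 4(i) gives

$$m\{a\le U(t)-\ell/2\}\le1+\min(1,U(t))+O(d^\kappa).$$

By Lemmas 5(c) and 4(ii), the interval $[t-\tau,t]$ accounts for at least $1-O(d^\kappa)$ of this mass. So the second case has mass at most $\min(1,U(t))+O(d^\kappa)$.

Choose $B$ large enough to absorb the term $S/B$. We obtain

$$S(u)\lesssim\ell\min(1,U(u))+d^\kappa\tag{15}$$

at $u=t$. Because $h_*$ is nonincreasing, (15) holds for all $u\le t$ with this same $h_0$. For small $\ell$, Lemma 7(b) now improves the bound on $X$ in (H).

*Step 3: closing the argument.* Lemma 7(a) gives

$$\mathcal LU=1-e^{-U}+O(S+d^\kappa+p^{-1/2}).$$

The error vanishes until $h$ first reaches $h_0$, and $h_0\to\infty$. For small $\ell$, (5), (15) and Lemma 7(b) yield

$$\int_0^tR(t,u)\min(1,U(u))\,du\lesssim U(t)+o(1).$$

The formula for $X$ in Lemma 7(b) then gives

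$$|\Xi(t)|\lesssim\ell\,U(t)+o(1)\lesssim\ell\,\big(|h-h_*|+B\ell\big)+o(1).$$

For $\ell$ small enough this strictly improves (13). The hypotheses therefore persist until $\exp(\varepsilon^{-1/100})$.

Thus $q=e^{-h/p}\ge1-p^{-9/10}$. For $t\ge t_1$, (8) and (9) give

$$\mathcal E=2/p+\varepsilon pb\,g(1)+O(\varepsilon p^{1/10}).$$

Comparison with (3) proves (II). ∎

### B. Above the onset: the initial condition is forgotten

Let $b<1$. Increasing the height now releases energy, but we must show that the flow cannot stall. The weak interactions displace the successive ancestors, and this forces a definite deficiency.

**Lemma 8.** *Assume (H) and $S\lesssim d^\kappa$ throughout. For $t\ge t_1$, the vector $x(t)$ satisfies*

$$\frac p2\sum_k\frac{|w_{k+1}|^2}{\chi_k}\ge(1-o(1))\,\gamma .$$

The proof is in Appendix F. The constant $1$ is what makes the two sides of the theorem meet at $b=1$.

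Put $\lambda=\frac12(1-b)\,\varepsilon p\,\theta g'(\theta)$. As before, (H) holds up to $t_1$, and $\nu(t_1)>\lambda$. Suppose that (H) and $\nu\ge\lambda$ hold on $[t_1,t]$. By (P) and (11), $S\lesssim d^\kappa$, so Lemma 7(b) improves the bound on $X$.

Apply Lemma 7(c) with $z=x(t)$, for which $n_x(c)=c^2$. Equation (8) becomes

$$\mathcal E_g=\varepsilon p\,[g(1)-(1-b)g(q)]+O(\varepsilon),\qquad \mu_g=\gamma-(1-b)\,\varepsilon p\,qg'(q)+O(\varepsilon).\tag{16}$$

Since $\beta\le p-1$, (6) and Lemma 8 give $\delta'\ge(1-o(1))\gamma$. Hence

$$\nu=\delta'-\mu_g\ge(1-b)\,\varepsilon p\,qg'(q)-o(\gamma)>\lambda .$$

The hypotheses therefore persist until $q=\theta$ or until the time limit in (H). Lemmas 5(a) and 6 bound the elapsed time by

$$t_1+O\big(\varepsilon p^3\lambda^{-5/2}\log(1/\lambda)\big)\le\varepsilon^{-2}.$$

So $q$ reaches $\theta$ by that time. The energy bound follows from $\mathcal E\le2/p+\mathcal E_g$, (16), (3) and the monotonicity of $E$. This proves (I). ∎

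## VI. Discussion and perspectives

For weak mixtures at large $p$, the onset is a sharp transition. It occurs where the initial temperature crosses the effective temperature of the aging dynamics. Below it, the weak interactions keep their initial equilibrium energy to leading order, and this accounts for the descent below threshold.

The mixing changes the dynamics on both sides. For $\varepsilon=0$, Lemmas 2 and 5(a) give $C(t,0)^p\lesssim t^{-1/2}$. The pure model therefore reaches any fixed positive overlap by time $e^{O(p)}$, for every $b<\sqrt e$. With $\varepsilon=p^{-A}$ and $A$ large, this time becomes at most $p^{2A}$ above the onset and at least $\exp(p^{A/100})$ below it.

The theorem does not cover the $(3+4)$-spin model, mixing of order one, or the point $b=1$. Above the onset, it follows the flow only until the overlap reaches $\theta$. Below the onset, it does not establish strong ergodicity breaking at $t=\infty$. The time limit enters only through Lemma 3: a sufficiently long path might change branch without changing height. Excluding such paths is what the present argument needs to give memory at all times.

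## Appendix A: Layers and paths

**Proof of Lemma 2.** Put $v(r)=r^{(p-2)/2}$. Then $|\phi_{k+1}|^2=\int_{r_{k-1}}^{r_k}v^2$, and

$$2\langle x_{k+1},\phi_{k+1}\rangle=\frac{|x_{k+1}|^2}{\chi_k}+\chi_k|\phi_{k+1}|^2-\frac{|w_{k+1}|^2}{\chi_k}.$$

The first term is $\int_{r_k}^{r_{k+1}}v(r_k)\,dr$. The second is at most $\int_{r_{k-1}}^{r_k}v$. Summing and using $\int_0^1v=2/p$ gives

$$\frac2p\,\delta(x)\ge\int_0^{r_0}v+\sum_k\frac{|w_{k+1}|^2}{\chi_k}+\sum_k\int_{r_k}^{r_{k+1}}\big(v(r)-v(r_k)\big)\,dr .$$

In the depth variable, $\frac p2v\,dr=e^{-a}|da|$ and $v(r_k)/v(r)=e^{-(1-2/p)(a_k-a)}$. This proves (6).

For (7), set $r_*=q^2(p-1)/(p-2)$ and $v_*=v(r_*)$. Replace $\chi_k$ by $1/v(\max(r_k,r_*))$. The same computation gives

$$2\langle x,\Phi_p(x)\rangle\le\frac4p+\int_0^{r_*}\frac{(v_*-v)^2}{v_*}\,dr-q^2v_*=\frac4p-\frac2p\,q^2v_* .\qquad∎$$

**Proof of Lemma 3.** We first show that two points of the path with $|Y-Y'|\le3$ have a level $k$ such that

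$$|P_k(Y-Y')|\lesssim\delta^{1/5},\qquad \langle(1-P_k)Y,Y'\rangle\lesssim\delta^{1/10}.\tag{A1}$$

By (6) we can choose $k_0$ with $5\le|(1-P_{k_0})Y|\le6$. This level has bounded depth in both vectors. Let $\alpha_k\ge0$ be the scalar product of the $k$th layers of $Y$ and $Y'$. Then $\sum_{k>k_0}\alpha_k\ge10$ and $\alpha_{k_0}\lesssim\sqrt\delta$.

Put $\Gamma_k=\langle\hat x_k,\hat x'_k\rangle^{p-2}$. Convexity of $r^{p-1}$ gives

$$\chi_k\chi_k'\langle\phi_{k+1},\phi'_{k+1}\rangle\le\Gamma_k\langle x_k,x'_k\rangle.$$

Thus $\alpha_{k+1}\le\Gamma_k\alpha_k$, up to terms containing $w$ or $w'$. By (6) and Cauchy–Schwarz, these terms sum to $O(\sqrt\delta)$. Therefore

$$\sum_{k\ge k_0}(1-\Gamma_k)\alpha_k\lesssim\sqrt\delta .$$

Some $k\ge k_0$ must then have $1-\Gamma_k\le\delta^{2/5}$. The last such $k$ satisfies (A1). If there are infinitely many, take a sufficiently large one.

Put $\eta=\delta^{1/20}$. If $|Y-Y'|\le3$ and $|Y'-Y''|\le3$, then

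$$\langle Y,Y''\rangle\ge\min\big(\langle Y,Y'\rangle,\langle Y',Y''\rangle\big)-\eta.\tag{A2}$$

By symmetry, suppose that the level $k$ of the first pair is the smaller one. Positivity and (A1) give

$$\langle Y,Y''\rangle\ge\langle P_kY,Y''\rangle\ge\langle Y,Y'\rangle-O(\delta^{1/10}+\delta^{1/5-1/7}),$$

which proves (A2).

We now use descending induction on $j$, in unit steps. The claim is empty for large $j$. Join the endpoints by a chain of $n\lesssim\delta^{-1}\exp(\delta^{-1/50})$ points of the path with $|Y|^2\in[j,j+1]$. Choose it so that consecutive points are either within $2\delta$ of each other or are the ends of an excursion above $j+1$. Their scalar product is at least $j-\eta$, by the induction hypothesis in the second case.

Repeated bisection with (A2) bounds all scalar products in the chain below by $j-\eta(2+\log_2n)\ge j-\delta^{1/40}$. This bound also keeps the distances below $3$, as each application of (A2) requires.

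Finally, if $|Y|^2=j$, then (A1) gives $|P_kY|^2\ge j-2\delta^{1/40}$. This is the last assertion. ∎

## Appendix B: The response along the ancestors

We prove Lemma 4. Put $\eta(y)=\sqrt p\,(y/\langle x,y\rangle-x)\in x^\perp$. Note that $\langle x,y\rangle\ge\theta^2$ and that $m$ has mass at most $2$.

*Moments.* Summation by parts gives

$$\sum_k\chi_k\phi_{k+1}=\Phi_p(x)+\sum_k(\chi_k-\chi_{k+1})\Phi_p(P_kx).$$

Accordingly, let $m^*$ give mass $1$ to $x$, and give $\hat x_k$ the mass

$$(\chi_k-\chi_{k+1})\,r_k^{p-1}=(1-2/p)\int_{a_{k+1}}^{a_k}e^{-a-2(1-1/p)(a_k-a)}\,da .$$

By (6), the law of the depth under $m^*$ is within $O(\delta)$ of $m_{\rm CK}$ on bounded Lipschitz functions. Also $\int_{a>L}(1+a)\,dm^*\lesssim Le^{-L}$ for $L\ge1$.

Let $\Pi$ be a polynomial of degree at most four on $x^\perp$, and let $\|\Pi\|$ be the Hilbert–Schmidt norm of its coefficients. We claim that

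$$\Big|\int\Pi(\eta)\,dm-\int\Pi(\eta)\,dm^*\Big|\lesssim\sqrt\delta\,\|\Pi\|.\tag{B1}$$

For $\Pi=\langle A,\eta^{\otimes j}\rangle$, take

$$\zeta=\sqrt{p-1}\,p^{j/2}\,\mathrm{Sym}\big(A\otimes x^{\otimes(p-1-j)}\big).$$

Then $\langle\Phi(y),\zeta\rangle=\langle x,y\rangle^{p-1}\Pi(\eta(y))$. So the difference in (B1) equals $\sum_k\langle w_{k+1},\zeta\rangle$.

The component of $A$ with $i$ slots along $\hat x_k$ has squared norm $\lesssim(a_k/p)^i\|A\|^2$. Symmetrizing it against copies of $\hat x_k$ multiplies this by $O(p^{-(j-i)})$. Hence

$$|P_{k+1}\zeta|^2\lesssim p\,\|A\|^2(1+a_k)^4e^{-3a_k/2}.$$

Since $\chi_k\le e^{a_k}$, we get $\sum_k\chi_k|\zeta_{k+1}|^2\lesssim p\|A\|^2$. Cauchy–Schwarz and (6) prove (B1).

*Blocks.* Set $\Delta=\delta^{1/100}$ and $L=\log(1/\Delta)$. Write $x=z_0+\dots+z_M$ as a sum of blocks of consecutive layers. Here $z_0=P_{k_0}x$ with $a_{k_0}\in[L,L+1]$. Every other block spans a depth between $\Delta$ and $3\Delta$.

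Let $\xi(y)$ be the component of $\eta(y)$ orthogonal to all the blocks, and put $s=|\xi|^2$. Then $\int s\,dm^*\lesssim L\Delta$. For an $n$-dimensional space $\mathcal W$ orthogonal to the blocks, (B1) gives

$$\int|P_{\mathcal W}\xi|^2\,dm\lesssim\sqrt{n\delta}+L\Delta.\tag{B2}$$

Let $\mathcal W$ be spanned by the components of the $y_i$ orthogonal to the blocks. Then $|\xi-P_{\mathcal W}\xi|\lesssim\sqrt p\,\min_i|y-y_i|$, which proves (iii).

*Choice of the ancestor.* Put $m_i=p|z_i|^2$ and $\lambda_i=\langle y,z_i\rangle/(\langle x,y\rangle|z_i|^2)$. Consider

$$\Pi=\sum_{1\le i\le j\le M}m_im_j(\lambda_i-\lambda_0)^2\lambda_j^2 .$$

This polynomial has $\|\Pi\|\lesssim M^2$, and $\Pi\lesssim\Delta^2$ at every ancestor. Thus $\int\Pi\,dm\lesssim\Delta^2$.

Let $i$ be the first index with $\sum_{1\le j\le i}m_j(\lambda_j-\lambda_0)^2>\sqrt\Pi$, or $M+1$ if there is none. Then $\sum_{j\ge i}m_j\lambda_j^2\le\sqrt\Pi$. So the projection of $y/\langle x,y\rangle$ on the blocks is within $O(\Pi^{1/4}/\sqrt p)$ of $\lambda_0(z_0+\dots+z_{i-1})$.

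Let $\hat y$ be the ancestor parallel to $z_0+\dots+z_{i-1}$. Taking the scalar product with $x$ determines $\lambda_0$ to the same precision. Therefore

$$|\eta(y)-\xi(y)-\eta(\hat y)|\lesssim\Pi^{1/4}.\tag{B3}$$

Let $\omega$ be the unit vector along $\Omega-qx$, and put

$$\varrho=\sqrt{1+\bar h}\,\big(\Pi^{1/4}+|\langle\xi,\omega\rangle|\big).$$

By (B2) with $n=1$, $\int\varrho\,dm\lesssim\mathfrak e$. Statement (ii) follows from (B3), the bounds $|\eta|^2\lesssim\bar h$ and $p|\Omega-qx|^2\lesssim\bar h$, and the identities

$$\langle x,y\rangle^{-2}=1+\frac{|\eta|^2}p,\qquad h(y)=h(x)+\frac p2\log\Big(1+\frac{|\eta|^2}p\Big)-p\log\Big(1+\frac{\langle\eta,\Omega\rangle}{q\sqrt p}\Big).$$

For (i), choose $v$ in the span of the blocks so that $\langle x+\eta/\sqrt p,v\rangle=\varphi(a)$ at each ancestor that ends a block. This affine function has coefficient norm $O(\sqrt L)$. It equals $\varphi(a)+O(\Delta)$ at the intermediate ancestors, and it is bounded at the deeper ones. Apply (B1) and (B3). ∎

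## Appendix C: Dissipation away from marginality

Iterating the response equation gives the expansion [15]

$$R(t,u)=e^{-\int_u^t\mu}\sum_{k\ge0}\sum_\pi\int_{u<t_1<\dots<t_{2k}<t}\ \prod_{(i,j)\in\pi}f''(C(t_i,t_j))\,dt_1\cdots dt_{2k},\tag{C1}$$

where $\pi$ runs over non-crossing pairings.

If $f''(C)$ is replaced by a constant $J^2$, the right side becomes $e^{\int_u^t(2J-\mu)}R_0(J(t-u))$. Here $R_0(s)=e^{-2s}I_1(2s)/s$, with $I_1$ the modified Bessel function. The function $R_0$ has integral one and decays as $s^{-3/2}$. Its Laplace transform is at most $e^{-c\sqrt z}$ for $0\le z\le1$.

**Proof of Lemma 5(a).** Suppose that $D$ drops by $\mathfrak d\le c\lambda^{3/2}$, with $c$ small. By Cauchy–Schwarz, $1-C(t,u)\le\mathfrak d|t-u|/(2p)$. Hence $f''(C)\ge C^{p-1}\ge e^{-\mathfrak d|t-u|}$.

Keep in (C1) only the pairings of nesting depth less than $n=\lceil10/\sqrt\lambda\rceil$. They satisfy $\sum_\pi|t_i-t_j|\le n(t-u)$. They are counted by closed walks from an end of the path graph on $n$ vertices. The top eigenvector of that graph gives

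$$R(t,u)\gtrsim n^{-3}\exp\big[(\lambda-n\mathfrak d-\pi^2/n^2)(t-u)\big].$$

Thus $RC^{p-1}\gtrsim\lambda^{3/2}e^{\lambda(t-u)/2}$. This contradicts $\int RC^{p-1}\,du=(p-1)\langle x,\Phi_p(x)\rangle\le2$. ∎

**Proof of Lemma 5(b).** For $z\in[0,1]$, let $Z$ multiply each basis tree by $z$ raised to its number of leaves. Then $Z\Omega=z\Omega$ and $Z\Phi(x)=\Phi(Zx)$. Put

$$\mathcal N=1-Z,\qquad \omega=\langle x,\mathcal Nx\rangle,\qquad v=x-\Phi(x),\qquad Q=D\Phi(x)\mathcal Nx-\mathcal N\Phi(x).$$

Using $\langle\Phi(x),D\Phi(x)\mathcal Nx\rangle=f''(1)\omega$, we find

$$\langle\dot x,\mathcal Nx\rangle=(1+f''(1)-\mu)\,\omega-\langle v,\mathcal Nv\rangle+\langle v,Q\rangle+\beta qf'(q)(1-z).$$

Since $\langle v,\mathcal Nv\rangle\ge q^2(1-z)$, the right side is at most $-\lambda\omega/2+|\mathcal N^{-1/2}Q|^2/2$.

To bound the last term, let $n_i\in[0,1]$ be independent samples from the spectral measure of $\mathcal N$ in $x$, one for each tensor slot. They have mean $\omega$. Put $\sigma_1=\sum_in_i$ and $\sigma_2=\sum_{i<j}n_in_j$.

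On each tensor summand, $Q$ is $\Phi(x)$ multiplied by $\prod_i(1-n_i)-1+\sigma_1\in[0,\sigma_2]$. The operator $\mathcal N$ acts as $1-\prod_i(1-n_i)\gtrsim\min(1,\sigma_1)$. For $p\omega\le1$, taking $p-1$ slots gives

$$|\mathcal N^{-1/2}Q|^2\lesssim f'(1)\,\mathbb E\big[\sigma_2(\sigma_1+\sigma_1^2)\big]\lesssim p\,\omega^2 .$$

As $z$ goes from $1$ to $0$, $\omega$ goes continuously from $0$ to $1$. Choose $p\omega=c\lambda$ with $c$ small. Since $|\mathcal Nx|\le\sqrt\omega$, we obtain $|\dot x|\ge\lambda\sqrt\omega/4$. ∎

**Proof of Lemma 5(c).** Here $f''(C)\ge C^{p-1}\ge J^2$, with $J=1-O(\lambda\tau)$. By (C1), the integral is at least $e^{-O(\lambda\tau^2)}\int_0^{J\tau}R_0=1-O(\tau^{-1/2})$. ∎

*Propagation through the layers.* Put $T_k(t)=|(1-P_k)x(t)|$ and $J=\sqrt{f''(1)}$. Equation (4) gives $T_{k+1}(t)\le J\int R(t,u)T_k(u)\,du$. Bound $R$ by the constant-kernel expression above and iterate. For $0\le z\le1$, this yields

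$$T_k(t)\le\Big(\sup_{u\le t}T_0(u)\Big)\exp\Big(\int_0^t(2J-\mu)_+\,du+zt-ck\sqrt z\Big).\tag{C2}$$

## Appendix D: The initial relaxation

We prove Lemma 6. Work first up to the time at which $h=p^{1/100}$. The bound $h\lesssim\Lambda^2\lesssim p^{1/250}$ will show that this time is not reached.

Equation (10) gives $\nu\asymp\delta(x)\asymp D$. By Lemma 5(a), $D$ halves within time $O(D^{-3/2}\Lambda)$. During this time the path has length $O(D^{-1/4}\Lambda)$. Summing over halvings proves the time and length bounds, and gives $\int_0^t\nu\lesssim D^{-1/2}\Lambda$. The bound on $k$ follows from (C2) with $z=D/2$.

Next we derive a rough height bound. From (1),

$$\mathcal L(1-q)\le\int_0^tRf'(C)\,du\le3/p,$$

so $h\lesssim X$. Cut the path into $n\lesssim D^{-1/4}\Lambda$ arcs of length at most one. Within an arc, $f'(C)\gtrsim1/p$. Taking the norm in (4) gives $1-q^2\gtrsim X^2/(pn)$. Thus $X^2\lesssim nh\lesssim nX$, and $h\lesssim n$. Lemma 3 therefore applies during each halving, once $D$ is small.

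Suppose that $|Y|^2$ increases by $n'$ units during one halving. Let $Y_j$ be the last points at the successive unit levels of $|Y|^2$, up to the time of this increase. Set

$$I_j=\{k:\ 1/3\le|(1-P_k)Y_j|^2\le2/3\}.$$

By (6), each $I_j$ has $\gtrsim1/D$ elements.

Apply Lemma 3 between $Y_j$ and $Y_{j+1}$. It gives a level $k$ with $|(1-P_k)Y_j|^2<1/3$ and $|(1-P_k)Y_{j+1}|^2>2/3$. So $I_j$ lies entirely before $I_{j+1}$.

All these indices are $O(\Lambda/D)$, and hence $n'\lesssim\Lambda$. Summing over halvings gives $h\lesssim\Lambda^2$. ∎

## Appendix E: The integrated response

We prove Lemma 7. Write $\bar h$ for the largest height visited.

*Speed.* By (6), $\langle x,\Phi_p(x)\rangle\le2/p$. Along great circles, within distance $p^{-1/2}$ of $x(t)$, this function has second derivative $O(\sqrt{1+h})$. Indeed, the first two derivatives of $\Phi_p$ have norms $O(1)$ and $O(\sqrt p)$, and they are orthogonal to $\Omega$.

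Taylor's formula with step $\sqrt{\min(d,1)/p}$ then bounds its gradient by $O(\sqrt{d(1+h)/p})$. The other terms of $\mathcal E$ have spherical gradient $O(d\sqrt{h/p}+\sqrt\varepsilon+\varepsilon p)$. Therefore

$$|\dot Y|\lesssim\sqrt{d(1+h)}.\tag{E1}$$

**Part (a).** By (E1) and $|\nu|\lesssim d$, the local part of $\mathcal LU$ is $2U+O(d^\kappa)$. Up to $O(d^\kappa)$, the memory term is $\int U(h(y))\langle x,y\rangle^{-1}\,dm$. Replace $y$ by $\hat y$ using Lemma 4(ii), and then apply Lemma 4(i).

*An approximate solution.* Generalize (12) by multiplying $\varphi_x(c)$ by $\vartheta(h+p\log c)$. Here $\vartheta$ is either $1$ or $\min(1,(h-A)_+)$. At the ancestor with $\sqrt{r_k}=c$, the function $V$ takes the value

$$V_c=\varphi_x(c)+\frac{p-2}c\int_q^c\varphi_x(c')\,dc' .\tag{E2}$$

Exchanging the order of integration gives the exact identity

$$V(x)-(p-2)\int_q^1c^{p-2}V_c\,dc=\varphi_x(1).$$

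The function $V$ is $O(1+\bar h)$-Lipschitz in $Y$. To see this, note that a displacement $\eta\le1$ of $Y$ moves each $r_k$ by $O(\eta\sqrt{1+\bar h}/p)$ and each $\langle P_kx,z\rangle$ by $O(\eta/\sqrt p)$. Since $n_x$ is monotone, it changes by $O(\eta\sqrt{1+\bar h}/p)$ in $L^1$.

Also, $V_c$ is $\frac12$-Hölder in the depth, by Cauchy–Schwarz. Lemma 4(i) extends to such functions after decreasing $\kappa$. The argument of part (a) now gives

$$\mathcal L[V(x(t))]=\vartheta(h)\,\psi(\langle x,z\rangle)+O(S+d^\kappa),\tag{E3}$$

provided that $\psi=1$ or $S\lesssim d^\kappa$.

**Bounds on the response.** Take $\psi=\vartheta=1$, so that $V=1+(p-2)(1-q)$. By (E3), $\mathcal LV\ge1/2$ after a bounded time.

By (C1), $R(t,0)\ge R(t,u)R(u,0)\ge R(t,u)e^{-3u}$. By (5), $R(t,0)\le q(t)$. So the bounded initial interval contributes $O(1)$ to (5), and $X\lesssim1+h$.

For a closed set of times $\mathcal S$, put $M_{\mathcal S}(t)=\int_{\mathcal S\cap[0,t]}R(t,u)\,du$. Then

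$$M_{\mathcal S}(t)\le q(t)\sup_{u\in\mathcal S,\ u\le t}M_{\mathcal S}(u)/q(u).\tag{E4}$$

Indeed, let $c$ exceed the supremum. Outside $\mathcal S$ we have $\mathcal L(M_{\mathcal S}-cq)\le0$, so $M_{\mathcal S}-cq$ cannot have a first zero.

It follows that the times with $h\le A$ carry response $O(1+A)$. Lemma 6 gives $d\lesssim e^{-c\sqrt h}+\varepsilon p^3$, so $\int R\,d^{\kappa/2}\,du\lesssim1$. After $t_A$ we have $d\lesssim e^{-c\sqrt A}+\varepsilon p^3$. This proves the second bound in (b).

**The early response is frozen.** We claim that, for a continuous compactly supported $\varphi$,

$$M(t)=q(t)^{-1}\int_0^tR(t,u)\,\varphi(h(u))\,du\quad\text{varies by }o(1)\text{ over late times.}\tag{E5}$$

Take sequences of late times $t,t'$, and let $Y_*$ be a point of least height between them. On each side of $Y_*$, apply Lemma 3 between passages at successive unit levels of $|Y|^2$. This shows that $Y_*$ is within $O(\varepsilon^\kappa)$ of both $P_{k_1}Y(t)$ and $P_{k_2}Y(t')$, for some $k_1,k_2$. The layers of $Y_*$ are thin, so $k_1,k_2\ge p$. Hence

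$$|P_p(Y(t)-Y(t'))|\to0.\tag{E6}$$

On bounded time intervals the curves $Y$ are equicontinuous, and the measures $R(t,u)\,du/q(t)$ are bounded. Pass to a subsequence along which the Gram kernel of $Y$ converges locally uniformly to that of a curve $Y^\infty$. Arrange also that the measures for $t$ and $t'$ converge vaguely, to $\rho$ and $\rho'$. By (6) and Lemma 6, the times with $h\le A$ stay in a bounded interval.

Let $Z$ be a fixed finite linear combination of values $Y(u_i)$, and put $\zeta=(p-1)\Phi_p(\Omega+Z/\sqrt p)$. Equation (4) gives

$$\big\langle Y(t),\zeta/\sqrt p\big\rangle=\int_0^t\frac{R(t,u)}{q(t)}\,q(u)^{p-1}\Big(1+\frac{\langle Y(u),Z\rangle}p\Big)^{p-1}du .$$

We have $|\zeta|\lesssim\sqrt p$, and $|(1-P_k)\zeta|\lesssim\sqrt p\,e^{-ck}$ by (C2). The constants here depend on $Z$. By (E6), the left sides for $t$ and $t'$ differ by $o(1)$.

The integrand decays exponentially in the height, and the response mass grows at most linearly. We may therefore pass to the limit:

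$$\int e^{-|Y^\infty(u)|^2/2+\langle Y^\infty(u),Z\rangle}\,(\rho-\rho')(du)=0 .$$

By uniqueness of Laplace transforms, the images of $\rho$ and $\rho'$ under $Y^\infty$ agree. Since $h(u)\to|Y^\infty(u)|^2/2$, this proves (E5).

**The formulas in (b) and (c).** Split $1=\vartheta+(1-\vartheta)$, with $\vartheta=\min(1,(h-A)_+)$.

For the first part, the error in (E3) vanishes before $t_A$. By (5), the integrated response differs from the corresponding $V$ by

$$O(e^{-c\sqrt A})+o(1)+O\Big(\int_{t_1<u<t}RS\,du\Big).$$

For the second part, $\psi$ may be replaced by $\psi(\langle\Omega,z\rangle)$ at a cost $o(1)$. By (E5), the integrated response is then $q(t)\psi(\langle\Omega,z\rangle)$ times a number independent of $t$, $z$ and $\psi$, up to $o(1)$. The same holds for the corresponding $V$, by its definition.

Define $X_0$ from the case $\psi=1$ at the first late time. Letting $p\to\infty$ and then $A\to\infty$ proves both formulas. ∎

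## Appendix F: The energy cost of the drift

We prove Lemma 8. We construct almost orthonormal test vectors, compute their scalar products with $w=\sum_kw_{k+1}$, and apply Bessel's inequality.

Fix a sequence of times $t\ge t_1$ and write $x=x(t)$. Fix $\Delta>0$ and integers $M,N$. Constants in this appendix may depend on them.

**Test vectors.** For $1\le j\le M$, choose a level $k_j$ at depth $\alpha_j+o(1)$, where $\alpha_j=j\Delta$. For $j\ge2$, *block* $j$ consists of the layers $k_j<k\le k_{j-1}$.

Put $z_j=\hat x_{k_j}$. Let $u_j$ be the normalized sum of the layers of $x$ in block $j$, omitting the last $N$. The omitted layers have total thickness $o(1)$. Define

$$A_jv=\sqrt{(p-1)(p-2)}\ \mathrm{Sym}\big(v\otimes u_j\otimes z_j^{\otimes(p-3)}\big),\qquad B_jv=\sqrt{p-1}\ \mathrm{Sym}\big(v\otimes z_j^{\otimes(p-2)}\big).$$

These satisfy

$$\langle\Phi(y),A_jv\rangle=\sqrt{p-2}\,\langle y,u_j\rangle\langle y,v\rangle\langle y,z_j\rangle^{p-3},\qquad \langle\Phi(y),B_jv\rangle=\langle y,v\rangle\langle y,z_j\rangle^{p-2}.\tag{F1}$$

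Put $z=P_{k_M-1}x$ and $v_0=\Phi_g(z)/|\Phi_g(z)|-c_0\Omega$. Here $c_0=O(p\sqrt\varepsilon)$ is chosen so that $\langle x,v_0\rangle=0$. The test vectors are the words

$$v=B_{j_m}^{n_m-1}A_{j_m}\cdots B_{j_1}^{n_1-1}A_{j_1}v_0,\qquad M\ge j_1>\dots>j_m\ge2,\qquad 1\le m,n_i\le N.\tag{F2}$$

Each lies in the layers of block $j_m$.

**The response near $x$.** Let $L=\kappa'\log(1/\varepsilon)$, where $\kappa'$ is an absolute constant much smaller than $\kappa$.

Every $u\le t$ with $p|x(u)-x|^2\le9L$ is late. Indeed, a level $k$ of $x$ at depth about $10L$ satisfies $k\gtrsim e^{-10L}/d(t)$ and $|(1-P_k)Y(u)|\ge1$. By Lemma 6, either $u\ge t_1$ or $D(u)\le\varepsilon^{2/3}$.

Call $u$ *aligned at depth* $a\le L$ if $Y(u)$ is within $O(\varepsilon^\kappa)$ of the coordinate of an ancestor of $x$ at that depth. Apply Lemma 4 at an aligned time $u$, and restrict the response $R(u,u')\,du'$ to the ball $p|x(u')-x|^2\le L$. Removing the weight $C^{p-1}$ costs a factor $e^{O(L)}$. Up to a power of $\varepsilon$, this response is therefore carried by aligned times, and the law of their depth is

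$$\delta_a+(1+o(1))\,\mathbf 1_{a'>a}\,da' .\tag{F3}$$

To discard the other times we need a crude bound on $\langle x(u),v\rangle$. For $1\le r\le\sqrt L$, the ball $\sqrt p\,|y-x|\le r$ carries response $O(r^2)$. Lemma 4 gives this at times in the ball, and (E4) extends it to all $u\le t$. The total response is $O(p)$.

The factors multiplying $\langle y,v\rangle$ in (F1) are $O(e^{-p|y-x|^2/3})$. So each operator multiplies $\sup_u|\langle x(u),v\rangle|$ by at most a constant. Starting from $v_0$, we get

$$\sup_{u\le t}\sqrt{p/\gamma}\,|\langle x(u),v\rangle|\lesssim p$$

for every word. The power of $p$ does not depend on the word. Hence the non-aligned times contribute $o(1)$ below.

**The recursion.** We show that, uniformly over times aligned at depth $a$,

$$\sqrt{p/\gamma}\,\langle x(u),v\rangle=F_v(a)+o(1),\tag{F4}$$

for explicit functions $F_v$.

For $v_0$, put $W(u)=\int R(u,u')\,g'(\langle x(u'),z\rangle)\,du'$. Then

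$$\langle x(u),v_0\rangle=\frac{\varepsilon\,q(u)}{|\Phi_g(z)|}\Big(\frac{W(u)}{q(u)}-\frac{W(t)}{q(t)}\Big).$$

Apply Lemma 7(c), in which the $X_0$ terms cancel. At depths up to $L$ we have $\varphi_x=g'(1)+O(L/p)$. By (E2), the bracket equals $-g'(1)a/q(t)+o(1)$. Thus $F_{v_0}(a)=-a$.

At aligned points,

$$\langle y,z_j\rangle^{p}=e^{-|a-\alpha_j|}(1+o(1)),\qquad \sqrt p\,\langle y,u_j\rangle=\vartheta_j(a)+o(1),$$

where $\vartheta_j(a)=\sqrt{2\Delta}\,\min\big(1,(\alpha_j-a)_+/\Delta\big)$. Equations (4), (F1) and (F3) prove (F4) by induction, with

$$F_{A_jv}=\mathcal K_j(\vartheta_jF_v),\qquad F_{B_jv}=\mathcal K_jF_v,$$

$$\mathcal K_jF(a)=e^{-|a-\alpha_j|}F(a)+\int_a^\infty e^{-|a'-\alpha_j|}F(a')\,da' .$$

If $F$ vanishes for $a\ge\alpha_j$, then so does $\mathcal K_jF$, and

$$(\mathcal K_jF)'(a)=e^{-(\alpha_j-a)}F'(a).\tag{F5}$$

**Orthogonality.** Words with different last blocks are orthogonal. The map $B_j$ is an isometry on vectors in block $j$. For $v,v'\in\mathcal H_{k_j}$ and $v''$ in block $j$,

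$$\langle A_jv,A_jv'\rangle=\langle v,v'\rangle+(p-3)\langle v,z_j\rangle\langle v',z_j\rangle,\qquad \langle B_jv'',A_jv\rangle=\sqrt{p-2}\,\langle v'',u_j\rangle\langle v,z_j\rangle .$$

For the words in question, (F4) gives $\langle v,z_j\rangle=O(\sqrt{\gamma/p})$. So the Gram matrix of the family (F2) tends to the identity.

**The scalar products.** Write $v=B_j^{n-1}A_jv'$, with $j=j_m$ and $n=n_m$. Put $G=\vartheta_jF_{v'}$ and $s=e^{-(\alpha_j-a)}$. By (F1), (F4) and (F5),

$$\sqrt{p/\gamma}\,\big\langle x-\chi_{k_j}\Phi_p(x),v\big\rangle\to\int_0^{\alpha_j}s^{n-1}(1-s)\,G'(a)\,da .$$

In the next estimates, constants depend on $N$ and $M\Delta$ but not on $\Delta$.

Within block $j$, $\chi_k$ varies by $O(\Delta)$. Replacing $x-\chi_{k_j}\Phi_p(x)$ by $w$ therefore changes the scalar product by $O(\Delta)\max_k|\langle\Phi_p(x),P_kv\rangle|$. The vector $P_kv$ is the same word with $u_j$ truncated. So the recursion bounds the maximum by $O(\Delta^{m/2}\sqrt{\gamma/p})$.

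The interval $[\alpha_j-\Delta,\alpha_j]$ contributes $O(\Delta^{m/2+1})$ to the integral. On the rest, (F5) gives $G'$ explicitly. We obtain

$$\sqrt{p/\gamma}\,\langle w,v\rangle=-(2\Delta)^{m/2}\int_0^{\alpha_j}s^{n-1}(1-s)\prod_{i<m}e^{-n_i(\alpha_{j_i}-a)}\,da+O(\Delta^{m/2+1})+o(1).$$

**Summation.** In block $j$ we have $1/\chi_k\ge e^{-\alpha_j}-o(1)$. Apply Bessel's inequality in each block. Let $p\to\infty$, then $\Delta\to0$ at fixed $M\Delta$, and finally $N,M\Delta\to\infty$.

There are $O(\Delta^{-m})$ words with $m$ blocks, so the errors vanish in the second limit. The last limit is monotone. Write $s'=e^{-(\alpha-a')}$. The sum over the earlier blocks of a word exponentiates to

$$\exp\Big(2\int_\alpha^\infty\sum_{n\ge1}e^{-n(2\alpha'-a-a')}\,d\alpha'\Big)=\frac1{1-ss'} .$$

The sum over the last exponent $n$ gives another factor $1/(1-ss')$. Therefore

$$\liminf_{p\to\infty}\frac p{2\gamma}\sum_k\frac{|w_{k+1}|^2}{\chi_k}\ \ge\ \int_0^\infty e^{-\alpha}\int_0^\alpha\!\!\int_0^\alpha\frac{(1-s)(1-s')}{(1-ss')^2}\,da\,da'\,d\alpha .$$

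Change variables to $s,s'$ and expand the denominator. The right side becomes

$$\int_0^1\!\!\int_0^1\frac{\min(s,s')(1-s)(1-s')}{ss'(1-ss')^2}\,ds\,ds'=2\sum_{n\ge0}\Big[\frac1{(2n+1)(2n+2)}-\frac1{(2n+3)(2n+4)}\Big]=1 .\qquad∎$$
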